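# ONE ROW AT A TIME: A SHORT PROOF OF REPRESENTATION MAINTENANCE ACROSS RANK STRATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that adapts both the rank and the orientation of a subspace must take each rank decision from an imperfect orientation, and then recover from that decision. A recent maintenance theorem shows that a blockwise algorithm can do this on a drifting Gaussian stream. We give a shorter proof whose deterministic part is elementary matrix algebra. In the eigenbasis of the covariance, a gradient step multiplies each row of the current frame by an explicit symmetric matrix. This identity is exact, and it gives contraction directly in chordal distance. The equation defining a Ritz vector then controls a birth, and a death is a birth in the orthogonal complement. The argument needs no geodesic, Hessian, linearization, or imported perturbation theorem. It proves the full statement, removes two hypotheses, and halves the limiting tracking bound. The same identity also gives a formula for the contraction radius, which was previously obtained only by continuity.

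## 1 INTRODUCTION

We ask how much machinery is needed to show that a subspace tracker finds the right dimension and keeps it. Anonymous (2026, Theorem 4.2) established such a guarantee for an algorithm that alternates gradient steps with births and deaths of single directions. Under gap and margin conditions, every jump goes toward the optimal rank, that rank is reached by an explicit time, and the orientation then stays near its moving target.

The original proof is geometric. It diagonalizes a Riemannian Hessian by expanding the energy along geodesics, differentiates the polar update in normal coordinates, and transfers the result to chordal distance. A perturbation theorem for polar factors handles sampling. Weyl's inequality and two applications of the Davis–Kahan theorem handle scores, drift, and jumps.

Our proof starts from the form of the error. Write a rank-$q$ frame in the eigenbasis of the covariance. Its squared distance to the target is the sum of the squared lengths of its last $p-q$ rows. The effect of a gradient step, of drift, or of a birth on these rows can be read from one equation in each case.

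The paper contributes the following.

- An exact row identity replaces the second-order geometry (Proposition 3.1).
- One calculation with a Ritz vector gives score accuracy and re-entry, for births and deaths together (Lemma 4.2).
- The resulting proof covers the whole theorem, including endpoint ranks, both sampling radii, and inexact eigensolvers, under fewer hypotheses (Theorem 4.3).

**Related work.** The only earlier proof we know is that of Anonymous (2026). We keep its model and constants, its division of the error into contraction, sampling, and drift, its termwise bound on the gradient, its induction over jumps, and its use of Gaussian concentration. Following the unwanted eigen-coordinates of an iterate is the classical way to analyze subspace iteration (Parlett, 1998; Hardt & Price, 2014). Our observation is that it applies exactly to the present nonlinear update. The short computations for drift and re-entry use the residual idea of Davis & Kahan (1970), and Yu et al. (2015) showed that such bounds need only a population gap. At fixed rank, Alimisis & Vandereycken (2022) analyze Grassmann descent for the symmetric eigenvalue problem, Bienstock et al. (2019) study streaming PCA under covariance drift, and Sasfi et al. (2024) obtain invariant tubes for a Grassmann tracker. We use no result from these three papers.

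## 2 THE MODEL AND THE UPDATE

Block $k\in\{0,\dots,N-1\}$ consists of $n$ independent samples from $\mathcal N(0,\Sigma_k)$ in $\mathbb R^p$, with empirical second-moment matrix $\widehat\Sigma_k$. Let $\lambda_1\ge\dots\ge\lambda_p$ and $u_1,\dots,u_p$ be the eigenvalues and orthonormal eigenvectors of $\Sigma_k$, and put $P_q^*=\sum_{i\le q}u_iu_i^\top$. We display the block index only when needed. Unmarked norms are Euclidean or operator norms.

Fix $s>0$ and $\beta,\gamma\ge0$. A frame is a matrix $V\in\mathbb R^{p\times q}$ with $V^\top V=I$. Write

$$P=VV^\top,\quad Q=I-P,\quad H=V^\top\Sigma V,\quad C=V^\top\Sigma^2V,\quad D=(H+sI)^{-1}.$$

The energy of a frame and the benefit of a mode are

$$\mathcal E_\Sigma(V)=\operatorname{tr}\Sigma-\operatorname{tr}(CD)-\tfrac\beta2\log\det(I+H/s)+\gamma q,\tag{1}$$

$$b(\lambda)=\frac{\lambda^2}{\lambda+s}+\frac\beta2\log(1+\lambda/s).\tag{2}$$

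On $[0,\infty)$ we have $0\le b'\le L_b:=1+\beta/(2s)$. The optimal rank is $r^*=\#\{i:b(\lambda_i)>\gamma\}$. Appendix B.3 recalls why this rank minimizes (1).

**The algorithm.** A block may begin with a *check*. Let $\theta^+$ be the maximum of $w^\top\widehat\Sigma_kw$ over unit vectors in $\operatorname{range}Q$, and let $\theta^-$ be its minimum over unit vectors in $\operatorname{range}P$. The birth and death scores are

$$\sigma^+=b(\theta^+)-\gamma\quad(q<p),\qquad \sigma^-=\gamma-b(\theta^-)\quad(q>0).$$

If the larger available score exceeds a threshold $h\ge0$, the projector *jumps* to $P\pm ww^\top$, where $w$ is the corresponding extremal vector. Every block ends with the update

$$V\leftarrow\operatorname{polar}\big(V-\eta\operatorname{grad}\mathcal E_{\widehat\Sigma_k}(V)\big),\tag{3}$$

where $\eta>0$, $\operatorname{grad}\mathcal E=Q\nabla\mathcal E$, and $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$. A jump in block $t$ starts a *guard* of some length $G$, which forbids checks in blocks $t<k<t+G$. Any $K$ consecutive unguarded blocks contain a check.

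**Distance.** For orthogonal projectors of equal rank, chordal distance is

$$d(P,P')=2^{-1/2}\|P-P'\|_F=\|(I-P')P\|_F.\tag{4}$$

Both expressions have square $q-\operatorname{tr}(PP')$. The *error* of a state is $d(P,P_q^*)$, and its square is $\sum_{j>q}\|u_j^\top V\|^2$. The error is zero at the *endpoint* ranks $0$ and $p$. The other ranks are *interior*.

Let $P_A$ project onto the range of a $p\times q$ matrix $A$. If $A^\top A\succeq I$, then

$$d(P_A,P')=\|(I-P')A(A^\top A)^{-1/2}\|_F\le\|(I-P')A\|_F.\tag{5}$$

The argument of the polar map in (3) has this property because $V^\top Q=0$. We need nothing else about normalization.

## 3 WHAT ONE UPDATE DOES

Define

$$\kappa(x,\lambda)=\frac{2(x-\lambda)[x\lambda+s(x+\lambda)]}{(x+s)^2}+\frac{\beta(x-\lambda)}{x+s}.\tag{6}$$

For $i\le q<j$, the numbers $\kappa(\lambda_i,\lambda_j)$ are the restoring curvatures $k_{ij}$ of Anonymous (2026).

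**Proposition 3.1 (Row identity).** *For a frame $V$, define the symmetric $q\times q$ matrix*

$$\Phi_V(\lambda)=\beta I-2\lambda^2D+(\lambda+s)(2DCD-\beta D).$$

*Then, for every $j$,*

$$u_j^\top\operatorname{grad}\mathcal E_\Sigma(V)=u_j^\top V\,\Phi_V(\lambda_j).\tag{7}$$

*At $U=[u_1,\dots,u_q]$, the matrix $\Phi_U(\lambda)$ is diagonal with entries $\kappa(\lambda_i,\lambda)$.*

Before normalization, a population step therefore multiplies row $j$ by $I-\eta\Phi_V(\lambda_j)$, with no remainder. Differentiating (7) at $U$ identifies the $k_{ij}$ as the Hessian eigenvalues, although the proof below does not use this.

Call an interior rank $q$ *regular* if there are constants $g_q,\underline\kappa_q,\overline\kappa_q$ such that, in every block,

$$\lambda_q-\lambda_{q+1}\ge g_q>0,\qquad 0<\underline\kappa_q\le\kappa(\lambda_i,\lambda_j)\le\overline\kappa_q\le1/\eta\quad(i\le q<j).$$

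Put $a_q=1-\eta\underline\kappa_q/2\in[\tfrac12,1)$. A *contraction radius* is any $R_q^{\rm d}>0$ with the following property: in every block, the update (3) with $\Sigma_k$ in place of $\widehat\Sigma_k$ takes a state of error $e<R_q^{\rm d}$ to a state of error at most $a_qe$.

**Corollary 3.2 (Contraction).** *Every regular rank has a contraction radius.*

The results below hold for every contraction radius, and so include the local radius used in the original theorem.

## 4 HOW TRACKING AND RANK DECISIONS FIT TOGETHER

Assume that $\|\Sigma_{k+1}-\Sigma_k\|\le\rho$ for consecutive blocks. The deterministic statements are made on the event

$$\|\widehat\Sigma_k-\Sigma_k\|\le\epsilon,\qquad \|\Sigma_k\|,\ \|\widehat\Sigma_k\|\le M\qquad(0\le k<N).\tag{8}$$

### 4.1 Sampling and drift at fixed rank

The gradient constant and maintenance radius of Anonymous (2026) are

$$C_q=\sqrt q\left[\frac{4M+\beta}s+\frac{8M^2+\beta M}{s^2}+\frac{4M^3}{s^3}\right],\qquad R_q=\frac{4C_q\epsilon}{\underline\kappa_q}+\frac{4\sqrt q\,\rho}{\eta\underline\kappa_qg_q}.\tag{9}$$

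**Lemma 4.1 (One update).** *Apply (3) at a regular rank $q$ to a state of error $e<R_q^{\rm d}$. The error on entering the next block is at most*

$$a_qe+\eta C_q\epsilon+\frac{\sqrt q\,\rho}{g_q}=a_qe+(1-a_q)\frac{R_q}2.\tag{10}$$

The right side is a convex combination of $e$ and $R_q/2$. Once both lie below $R_q^{\rm d}$, the lemma can be applied repeatedly.

### 4.2 From one Ritz vector to rank recovery

**Lemma 4.2 (One check).** *At a state of rank $q$ and error $e$, the available Ritz values satisfy*

$$|\theta^+-\lambda_{q+1}|\le\epsilon+Me,\qquad|\theta^--\lambda_q|\le\epsilon+Me.\tag{11}$$

*If a jump leads to an interior rank $\ell=q\pm1$ with $\lambda_\ell-\lambda_{\ell+1}\ge\omega>0$, then*

$$d(P\pm ww^\top,P_\ell^*)\le e+\frac{2\epsilon+Me}{\omega}.\tag{12}$$

Let $\mathcal Q$ be the set of ranks from the initial rank $r_0$ to $r^*$, inclusive. A *required move* $q\to\ell$ is a step of one toward $r^*$ from $q\in\mathcal Q\setminus\{r^*\}$. Choose decision radii $\bar R_q\ge0$, which may be zero at the endpoints.

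For a required move into an interior rank $\ell$, let $\omega_q>0$ be a lower bound on $\lambda_\ell-\lambda_{\ell+1}$ over all blocks. This gap separates the line being added from the other inactive lines, or the line being removed from the other active lines. Set

$$\bar a_q=\epsilon+2M\bar R_q,\qquad\zeta_q=L_b\bar a_q,\qquad E_q=\bar R_q+2\bar a_q/\omega_q.\tag{13}$$

The *minimal guard* of the move is zero if $\ell$ is an endpoint or $E_q\le\bar R_\ell$. Otherwise it is

$$\left\lceil\frac{\log\big((E_q-R_\ell)/(\bar R_\ell-R_\ell)\big)}{\log(1/a_\ell)}\right\rceil.\tag{14}$$

**Theorem 4.3 (Maintenance).** *Suppose that $r^*$ is the same in all $N$ blocks, and that:*

1. *every interior $q\in\mathcal Q$ is regular;*
2. *$R_q<\bar R_q<R_q^{\rm d}$ for these $q$, and the initial error is at most $\bar R_{r_0}$;*
3. *$E_q<R_\ell^{\rm d}$ for every required move $q\to\ell$ into an interior rank;*
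4. *$m:=\min_{k,i}|b(\lambda_i(k))-\gamma|>h+\max_{q\in\mathcal Q}\zeta_q$.*

*Give each required move a guard $G_{q\to\ell}$ no shorter than its minimal guard, and suppose that*

$$N\ge T:=K|r_0-r^*|+\sum_{\text{required }q\to\ell}G_{q\to\ell}.$$

*Then the following hold on the event (8).*

*(i) Every accepted jump is a required move.*

*(ii) The rank reaches $r^*$ after exactly $|r_0-r^*|$ jumps and within $T$ updates.*

*(iii) The rank then stays at $r^*$. Let $e_k$ be the error in block $k$, measured after any jump in that block. If $r^*$ is interior, then for all $k_0\le k<N$ with $k_0$ no earlier than the block of arrival,*

$$e_k\le a_{r^*}^{k-k_0}e_{k_0}+\big(1-a_{r^*}^{k-k_0}\big)\frac{R_{r^*}}2.$$

*If $r^*$ is an endpoint, these errors are zero.*

*Suppose also that $\|\Sigma_k\|\le\Lambda$ for all $k$, and let $0<\delta<1$. Then (8) has probability at least $1-\delta$ with $M=\Lambda+\epsilon$ and either of the choices*

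$$\epsilon=\Lambda(2u+u^2),\qquad\epsilon=C_0\Lambda(\sqrt v+v).\tag{15}$$

*Here $C_0$ is a universal constant and*

$$u=\sqrt{\frac pn}+\sqrt{\frac{2\log(2N/\delta)}n},\qquad v=\frac{r_{\rm eff}+1+\log(N/\delta)}n,\qquad r_{\rm eff}=\max_k\frac{\operatorname{tr}\Sigma_k}{\|\Sigma_k\|}.$$

**The argument in brief.** At a check with error at most $\bar R_q$, Lemma 4.2 forces the correct decision and bounds the error after a jump by $E_q$. Lemma 4.1 brings that error down to $\bar R_\ell$ before the next check. Appendix A contains the complete proof.

**Relation to the original statement.** Theorem 4.2 of Anonymous (2026) also assumes $\rho<g_q/2$ and $\bar a_q<\omega_q/2$, and it has $R_{r^*}$ where (iii) has $R_{r^*}/2$. With minimal guards, $T$ is exactly its recovery time. When longer guards are used, either statement must count their actual lengths, since no jump can occur during a guard. For a move that leaves an endpoint, hypothesis 3 and the guard can both be omitted (Appendix B.2).

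**Inexact eigensolvers.** Suppose that each computed Ritz value is nonnegative and within $\tau_\lambda$ of the exact one. Suppose that the computed line lies in the subspace being searched and is within chordal distance $\tau_u$ of the exact line. A score then changes by at most $L_b\tau_\lambda$, and the projector after a jump moves by at most $\tau_u$. The same proof gives Theorem 4.3 with $\zeta_q+L_b\tau_\lambda$ and $E_q+\tau_u$ in place of $\zeta_q$ and $E_q$.

## 5 AN EXPLICIT BASIN

Checking hypotheses 2 and 3 requires a value for $R_q^{\rm d}$. Since (7) holds at every frame, it supplies one.

**Proposition 5.1 (Explicit radius).** *If $q$ is regular and $\|\Sigma_k\|\le M$ for all $k$, then*

$$R_q^{\rm d}=\frac12\min\left\{\sqrt{\frac{g_q}M},\ \frac{\sqrt{s\overline\kappa_q}}M\right\}$$

*is a contraction radius.*

This value does not depend on the horizon, the ambient dimension, or the choice of admissible step size. It is an addition to the theorem and is not used in its proof.

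## 6 DISCUSSION

Table 1 records where the two proofs differ. The largest saving is in contraction. A Hessian describes the update only at the target, so its information must be carried to nearby states and then to the distance used in the theorem. Identity (7) already holds at nearby states and acts on the rows that define that distance.

Table 1: Ingredients of the two proofs. Section numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | Present proof |
|---|---|---|
| Contraction | Geodesic expansion, diagonalization of the Hessian, derivative of the polar map, change of metric (A.2, A.4) | Identity (7) |
| Normalization | Polar perturbation theorem, passage from frames to projectors (A.4) | Inequality (5) |
| Drift | Davis–Kahan theorem (A.4) | One sum of squares |
| Scores and jumps | Perturbation of two compressed operators, Weyl's inequality, Davis–Kahan theorem (A.3, A.5) | A dimension count and the Ritz equation, for births only |

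The analysis remains local in orientation, and it requires a margin from the selection boundary. Both proofs use the same two concentration results, whose only role is to bound the probability of (8).

## 7 CONCLUSION

Maintenance across rank strata follows from one estimate for an update and one for a check. Both come from projecting an exact equation onto the eigenvectors that the representation should discard. This removes the differential geometry from the proof, and it also gives weaker hypotheses, a smaller tracking bound, and a computable basin.

## A PROOFS

### A.1 The row identity and contraction

*Proof of Proposition 3.1.* Put $S=2DCD-\beta D$. Since $\mathrm dD=-D(\mathrm dH)D$, differentiating (1) gives $\mathrm d\mathcal E=-\operatorname{tr}(D\,\mathrm dC)+\frac12\operatorname{tr}(S\,\mathrm dH)$. Hence

$$\nabla\mathcal E=-2\Sigma^2VD+\Sigma VS.\tag{16}$$

Using $H=D^{-1}-sI$, we get $V^\top\nabla\mathcal E=-2CD+HS=-\beta I-sS$. Therefore

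$$\operatorname{grad}\mathcal E=\nabla\mathcal E-VV^\top\nabla\mathcal E=\beta V-2\Sigma^2VD+(\Sigma+sI)VS.$$

Multiplying on the left by $u_j^\top$ gives (7). At $V=U$, the matrices $C$ and $D$ are diagonal. With $x=\lambda_i$, the $i$th entry of $\Phi_U(\lambda)$ is

$$\beta-\frac{2\lambda^2+\beta(\lambda+s)}{x+s}+\frac{2(\lambda+s)x^2}{(x+s)^2}=\kappa(x,\lambda),\tag{17}$$

because $(\lambda+s)x^2-\lambda^2(x+s)=(x-\lambda)[x\lambda+s(x+\lambda)]$. ∎

*Proof of Corollary 3.2.* Let $A=V-\eta\operatorname{grad}\mathcal E_\Sigma(V)$. By (5) and (7),

$$d(P_A,P_q^*)^2\le\sum_{j>q}\big\|u_j^\top V(I-\eta\Phi_V(\lambda_j))\big\|^2\le\mu^2\,d(P,P_q^*)^2,\tag{18}$$

where $\mu=\max_{j>q}\|I-\eta\Phi_V(\lambda_j)\|$. The number $\mu$ is continuous in $V$ and unchanged by $V\mapsto VO$ for orthogonal $O$, so it is a continuous function of $P$. At $P_q^*$ it is at most $1-\eta\underline\kappa_q<a_q$. Thus $\mu\le a_q$ on a ball around $P_q^*$. Take the smallest of the $N$ radii. ∎

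### A.2 Proof of Lemma 4.1

Let $A$ and $\widehat A$ be the arguments of the polar map for $\Sigma=\Sigma_k$ and $\widehat\Sigma=\widehat\Sigma_k$. The new error is at most

$$d(P_A,P_q^*(k))+d(P_{\widehat A},P_A)+d(P_q^*(k),P_q^*(k+1)).$$

The first term is at most $a_qe$. We bound the other two.

*Sampling.* By (16), $\nabla\mathcal E=-2\Sigma^2VD+2\Sigma VDV^\top\Sigma^2VD-\beta\Sigma VD$. Both $D$ and its empirical version $\widehat D$ have norm at most $1/s$, and $\widehat D-D=\widehat DV^\top(\Sigma-\widehat\Sigma)VD$ has norm at most $\epsilon/s^2$. Replace the factors by their empirical versions one at a time. A product with $i$ factors $\Sigma$ and $j$ factors $D$ changes in norm by at most $M^is^{-j}(i/M+j/s)\epsilon$.

Summing over $(i,j)=(2,1),(3,2),(1,1)$ with weights $2,2,\beta$ gives $C_q\epsilon/\sqrt q$. The matrices have $q$ columns, $\|Q\|\le1$, and $(I-P_A)A=0$. So (5) yields

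$$d(P_{\widehat A},P_A)\le\|\widehat A-A\|_F\le\eta C_q\epsilon.$$

*Drift.* Use primes for block $k+1$. The numbers $\lambda_q'-\lambda_{q+1}$ and $\lambda_q-\lambda_{q+1}'$ sum to at least $2g_q$. By symmetry we may assume that the first is at least $g_q$. Square the identity

$$(\lambda_i'-\lambda_j)\,u_j^\top u_i'=u_j^\top(\Sigma'-\Sigma)u_i'$$

and sum over $i\le q<j$. This gives $g_q^2\,d(P_q^*(k),P_q^*(k+1))^2\le q\rho^2$. ∎

### A.3 Proof of Lemma 4.2

The substitution $(\Sigma,\widehat\Sigma,P)\mapsto(MI-\Sigma,\,MI-\widehat\Sigma,\,I-P)$ turns a death into a birth. It replaces the targets by their complements and preserves (8), the errors, and the relevant gap. It therefore suffices to treat a birth, with value $\theta=\theta^+$ and vector $w$.

The range of $Q$ has dimension $p-q$, so it contains a unit vector in $\operatorname{span}(u_1,\dots,u_{q+1})$. Also $\|P_q^*w\|=\|P_q^*Qw\|\le\min(1,e)$ by (4). These two facts give the two sides of (11):

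$$\lambda_{q+1}-\epsilon\le\theta\le\epsilon+\lambda_{q+1}+M\|P_q^*w\|^2\le\lambda_{q+1}+\epsilon+Me.$$

Let $\Pi=I-P_{q+1}^*$ and $x=\Pi w$. Then $\|\Pi P\|_F\le\|(I-P_q^*)P\|_F=e$. The maximizer $w$ satisfies $Q\widehat\Sigma w=\theta w$, that is,

$$(\theta I-\Sigma)w=(\widehat\Sigma-\Sigma)w-P\widehat\Sigma w.$$

Take the inner product with $x$. Since $\Pi$ commutes with $\Sigma$ and $\theta-\lambda_{q+2}\ge\omega-\epsilon$,

$$(\omega-\epsilon)\|x\|^2\le(\epsilon+Me)\|x\|.$$

As $\|x\|\le1$, it follows that $\omega\|x\|\le2\epsilon+Me$. The new error is $\|\Pi(P+ww^\top)\|_F\le e+\|x\|$, which proves (12). ∎

### A.4 Proof of Theorem 4.3

*Between jumps.* Suppose that, just before the update in block $t$, the state has interior rank $\ell\in\mathcal Q$ and error at most $E<R_\ell^{\rm d}$. After $j$ updates with no intervening jump, Lemma 4.1 bounds its error by

$$a_\ell^jE+(1-a_\ell^j)R_\ell/2.\tag{19}$$

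Each of these bounds is below $R_\ell^{\rm d}$, which justifies the next application of the lemma.

*At checks.* We show by induction that every check finds a rank $q\in\mathcal Q$ and an error at most $\bar R_q$. The error bound is automatic at an endpoint. At an interior initial rank, it follows from (19) with $E=\bar R_{r_0}$, up to and including the check that makes the first jump.

At such a check, (11) puts the available scores $\sigma^+$ and $\sigma^-$ within $\zeta_q<m-h$ of $b(\lambda_{q+1})-\gamma$ and $\gamma-b(\lambda_q)$, respectively. These numbers have modulus at least $m$. The first is positive exactly when $q<r^*$, and the second exactly when $q>r^*$. Thus

$$\sigma^+>h\iff q<r^*,\qquad\sigma^->h\iff q>r^*.$$

The check makes the required move if there is one, and makes no move otherwise.

After a move to an interior rank $\ell$, (12) bounds the error by $E_q<R_\ell^{\rm d}$. With $E=E_q$, the bound (19) is at most $R_\ell+a_\ell^j(E_q-R_\ell)$. By (14), this is at most $\bar R_\ell$ whenever $j$ is at least the minimal guard. That covers every check at rank $\ell$ and completes the induction.

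This proves (i) and shows that rank $r^*$ is never left. The bound in (iii) is (19) with $t=k_0$ and $E=e_{k_0}$. For (ii), suppose $r_0\ne r^*$. The first jump occurs within the first $K$ blocks. A jump with guard $G$ is followed by the next required jump at most $G+K$ blocks later. All $|r_0-r^*|$ jumps therefore occur within the first $T\le N$ blocks.

*Probability of (8).* We use two published results.

(a) If $Z$ is an $n\times p$ matrix of independent standard Gaussians and $t\ge0$, then with probability at least $1-2\exp(-t^2/2)$, every unit vector $x$ satisfies $\big|\|Zx\|-\sqrt n\big|\le\sqrt p+t$ (Davidson & Szarek, 2001, Theorem II.13). For $n<p$, the lower bound is trivial and the upper bound follows by transposition.

(b) There is a universal $C_0$ with the following property. For $n$ independent centered Gaussian samples with covariance $\Sigma$, $r=\operatorname{tr}\Sigma/\|\Sigma\|$, and $t\ge1$,

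$$\|\widehat\Sigma-\Sigma\|\le C_0\|\Sigma\|\max\big\{\sqrt{r/n},\ r/n,\ \sqrt{t/n},\ t/n\big\}$$

with probability at least $1-\exp(-t)$ (Koltchinskii & Lounici, 2017, Corollary 2 of the arXiv version).

In (a), take $t=\sqrt{2\log(2N/\delta)}$ to get $\|Z^\top Z/n-I\|\le2u+u^2$. Since $\widehat\Sigma_k$ has the law of $\Sigma_k^{1/2}(Z^\top Z/n)\Sigma_k^{1/2}$, this gives the first radius in (15). In (b), take $t=1+\log(N/\delta)$ to get the second. Either bound fails with probability at most $\delta/N$ in each block. A union bound and $\|\widehat\Sigma_k\|\le\Lambda+\epsilon$ finish the proof. ∎

## B ADDITIONAL RESULTS

### B.1 Proof of Proposition 5.1

Fix a block, an index $j>q$, and a frame whose error $e$ is below the stated radius. Put $W=Q\Sigma V$, so that $C=H^2+W^\top W$. Applying (17) to the eigenvalues of $H$ gives

$$\Phi_V(\lambda_j)=\kappa(H,\lambda_j)+2(\lambda_j+s)DW^\top WD.$$

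Consider the first term. We have

$$\lambda_1I\succeq H\succeq\lambda_qV^\top P_q^*V\succeq\lambda_q(1-e^2)I\succeq x_0I,\qquad x_0:=\lambda_q-g_q/4.$$

Since $x_0-\lambda_j\ge\frac34(\lambda_q-\lambda_j)$ and $\frac34\lambda_q\le x_0\le\lambda_q$, formula (6) gives $\kappa(x_0,\lambda_j)\ge\frac9{16}\kappa(\lambda_q,\lambda_j)$. Formula (17) shows that $\kappa(x,\lambda_j)$ is nondecreasing for $x\ge0$. Hence the spectrum of $\kappa(H,\lambda_j)$ lies in $[\underline\kappa_q/2,\overline\kappa_q]$.

The second term is positive semidefinite. The matrix $B=\Sigma-\frac M2I$ has norm at most $M/2$ and commutes with $P_q^*$, so

$$W=QBV=QP_q^*BV+QB(I-P_q^*)V$$

has norm at most $Me$. Also $(\lambda_j+s)\|D\|^2\le1/s$, because $\lambda_j\le x_0$. The second term therefore has norm at most $2M^2e^2/s\le\overline\kappa_q/2$.

It follows that $I-\eta\Phi_V(\lambda_j)$ has spectrum in $[-\frac12,a_q]$. As $a_q\ge\frac12$, inequality (18) proves the claim. ∎

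### B.2 Leaving an endpoint

At an endpoint $e=0$. By (12), an exact jump to a regular rank $\ell$ has error at most $2\epsilon/(\lambda_\ell-\lambda_{\ell+1})$. Formula (6) gives

$$\underline\kappa_\ell\le(\lambda_\ell-\lambda_{\ell+1})\left(\frac{2M^2}{s^2}+\frac{4M+\beta}s\right)\le(\lambda_\ell-\lambda_{\ell+1})\,C_\ell.$$

The error is thus at most $2C_\ell\epsilon/\underline\kappa_\ell\le R_\ell<\bar R_\ell$. The induction in A.4 continues with $E=\bar R_\ell$, and needs neither hypothesis 3 nor a guard for this move.

### B.3 The optimal rank

For completeness, we recall the standard argument behind Theorem 3.1 of Anonymous (2026). The matrix $J=(\Sigma+sI)^{1/2}VDV^\top(\Sigma+sI)^{1/2}$ is an orthogonal projector of rank $q$. The numbers $u_i^\top Ju_i$ therefore lie in $[0,1]$ and sum to $q$, and

$$\operatorname{tr}(CD)=\sum_i\frac{\lambda_i^2}{\lambda_i+s}\,u_i^\top Ju_i\le\sum_{i\le q}\frac{\lambda_i^2}{\lambda_i+s}.$$

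By the min–max principle, the $i$th largest eigenvalue of $H$ is at most $\lambda_i$. Both bounds are attained at $V=U$. The least energy at rank $q$ is thus $\operatorname{tr}\Sigma-\sum_{i\le q}(b(\lambda_i)-\gamma)$. Its smallest minimizer over $q$ is $r^*$, and this minimizer is unique when $m>0$.
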